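# Sharp Limits of Mean Field Rewiring for the Relaxation of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly rewired network relaxes at a rate set by the principal eigenvalue of its Laplacian. Mean field rewiring predicts this eigenvalue from the averaged network and works well for rings. Here we determine how far it extends to arbitrary directed networks with $N$ nodes of in-degree $k\le N/2$, rewired with a fixed probability $0<q<1$. For $k\ge(\ln N)^{40}$, the prediction for the eigenvalue scaled by $k$ is asymptotically correct for all initial networks if and only if $k\ln N/N\to\infty$. In that range the worst-case error is asymptotically
$$\frac{(1-q)(1-d)}{1-(1-q)d}\sqrt{\frac{1-d}{2d\ln N}},\qquad d=\frac kN,$$
and we construct networks that attain it. At and below the threshold we obtain the limiting error of a feedforward chain. For $k=N^{1-o(1)}$ we also correct the theory: for every initial network, the relaxation rate is given asymptotically by the right edge of the $1/N$-pseudospectrum of the mean field Laplacian.

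## I. Introduction

How fast a network synchronizes, mixes or reaches consensus is decided by the spectrum of its Laplacian. For the small-world model of Watts and Strogatz [1], Grabow, Grosskinsky, Kurths and Timme [2,3] obtained this spectrum approximately by replacing the random network with its ensemble average. Their numerics show good agreement for $k/N\ge0.05$, better for directed than for undirected rewiring. They propose extending the method beyond rings, with neural networks as one application.

A general directed network has a non-normal Laplacian, and noise tends to push the eigenvalues of such a matrix into its pseudospectrum [4]. This has been proved for particular families, including Jordan blocks [5], sums of Jordan blocks of logarithmic size [6] and Toeplitz matrices [7]. For deformations of bounded rank, outlying eigenvalues are stable under suitable conditions [8,9], and a Jordan block of fixed size splits by a power of $N$ [9,10]. See also [11] for inhomogeneous directed graphs. For convergent sequences of dense digraphs, Grebík et al. [12] prove convergence of the scaled spectra, without a rate. Resolvent bounds of Carleman type [13] bound eigenvalue displacements by an inverse square root of a logarithm. They do not say whether random errors in an unweighted network can do that much damage.

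Here we show that they can, and we find the exact constant. In Section II we define the model and estimate its fluctuations. In Section III we locate the principal eigenvalue for an arbitrary initial network of degree $N^{1-o(1)}$ and bound the mean field error. In Section IV we show that the prediction fails for a feedforward chain with $(\ln N)^{40}\le k=O(N/\ln N)$. In Section V we construct networks that attain the bound above that range. Section VI summarizes the results and their restrictions.

## II. Rewiring and Relaxation on Directed Networks

### A. Stochastic and mean field rewiring

A *substrate* is an $N\times N$ matrix $B$ of zeros and ones with zero diagonal and $k$ ones in each row. If $B_{ij}=1$, we call $j$ a source of $i$. Independently for each node $i$, every incoming link is cut with probability $q$. If $r$ links were cut, then $r$ new sources are drawn uniformly without replacement from the nodes other than $i$ and its remaining sources. This is the directed rewiring at fixed in-degree of [2,3], applied to $B$ instead of a ring.

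Let $A$ be the resulting adjacency matrix and $\Lambda=A/k-I$ the scaled Laplacian. Its *nontrivial* eigenvalues are the $N-1$ eigenvalues of its action modulo constant vectors. Their largest real part $\lambda_*$ governs the relaxation $\dot x=\Lambda x$.

Throughout, $q\in(0,1)$ is fixed, $k\le N/2$, and $N,k\to\infty$. Substrates may depend arbitrarily on $N$. We write $c,C$ for positive constants, $J$ for an all-ones matrix, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. "With high probability" means with probability tending to one.

By symmetry, with $N'=N-1-k$,
$$\mathbb EA=aB+w(J-I),\qquad w=\mathbb E\frac{r}{N'+r},\qquad a=1-\frac{(N-1)w}{k}.$$
Set $\Lambda^{\rm mf}=\mathbb E\Lambda$, and define $\lambda_*^{\rm mf}$ accordingly. The two-stage scheme of [2] has the weight $qk/(N'+qk)$ in place of $w$. By Taylor's formula the two differ by $O(k/N^2)$. This moves the mean field eigenvalues by $O(1/N)$, which is negligible below. In particular,
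$$a=\frac{(1-q)(1-d)}{1-(1-q)d}+O(1/N),\qquad d=k/N.$$
Our error scales are
$$\delta=a\sqrt{\frac{N/k-1}{2\ln N}},\qquad \sigma=\min\{1,\delta\}\ge\frac{c}{\sqrt{\ln N}}.\tag{2.1}$$

We identify vectors modulo constants with $\mathbf 1^\perp$, using $\Pi=I-J/N$, and put
$$X=\frac{A-\mathbb EA}{k},\qquad K=\frac ak\Pi B,\qquad Y=\Pi X,\qquad T=K+Y.$$
All four matrices annihilate $\mathbf 1$. Modulo constants, $\Lambda^{\rm mf}$ and $\Lambda$ equal $K$ and $T$, both shifted by $-1-w/k$. Spectra, determinants and resolvents of $K$ and $T$ are taken on $\mathbf 1^\perp$. Since $K=K\Pi$ and $X=X\Pi$,
$$\|K\|_F^2\le a^2\Big(\frac Nk-1\Big)=2\delta^2\ln N,\qquad |K_{ij}|\le\frac1k,\qquad \operatorname{tr}K=\operatorname{tr}T=-a.\tag{2.2}$$
We will repeatedly use that passing to an invariant subspace or a quotient does not increase the norm of a resolvent.

### B. Fluctuations around the mean field

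For real $u$, the variables $\xi_i(u)=\sum_j(A-\mathbb EA)_{ij}u_j$ are centered and independent over $i$. We claim that
$$\operatorname{Var}\xi_i(u)\le C\sum_j\Big(B_{ij}+\frac kN\Big)u_j^2,\tag{2.3}$$
$$\operatorname{Var}\xi_i(u)\ge c\,\frac kN\big(\|u\|^2-2u_i^2\big)\quad\text{if }u\perp\mathbf 1,\tag{2.4}$$
$$\mathbb P\big(|\xi_i(u)|>s\sqrt k\,\|u\|_\infty\big)\le Ce^{-cs^2}.\tag{2.5}$$

Let $S_1$ be the $k$ original sources of $i$ and $S_2$ the other $N'$ admissible nodes. Let $U$ count the final sources in $S_2$. Given $U$, the final sources in $S_1$ and $S_2$ are independent uniform subsets. If $\bar u_h$ is the mean of $u$ on $S_h$ and $V_h=\sum_{j\in S_h}(u_j-\bar u_h)^2$, then
$$\operatorname{Var}\xi_i(u)=\frac{\mathbb E[U(k-U)]}{k(k-1)}V_1+\frac{\mathbb E[U(N'-U)]}{N'(N'-1)}V_2+\operatorname{Var}(U)(\bar u_1-\bar u_2)^2.\tag{2.6}$$
Given the binomial variable $r$, the count $U$ is hypergeometric with mean $rN'/(N'+r)$. The slope of this mean in $r$ lies in $[1/5,1]$. Hence $\operatorname{Var}U$ is of order $k$, and $U/k$ concentrates at a value in $[q/3,q]$. The three coefficients in (2.6) are therefore of order $1$, $k/N$ and $k$.

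This gives (2.3). It also gives (2.4), because for $u\perp\mathbf1$
$$V_1+V_2+\frac{kN'}{N-1}(\bar u_1-\bar u_2)^2=\|u\|^2-\frac{N}{N-1}u_i^2.$$
For (2.5), apply Hoeffding's inequality, which also holds without replacement [14], first to $r$, then to $U$ given $r$, and then to the two subsets given $U$.

Next we use the matrix Chernoff inequality [15]. For independent positive semidefinite $N\times N$ matrices $Z_i$ with $\|Z_i\|\le L$ and $\|\sum\mathbb EZ_i\|\le\mu$, it states that
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge s\Big)\le N(e\mu/s)^{s/L}\qquad(s\ge\mu).$$
Take for $Z_i$ the outer product of row $i$ of $X$ with itself. Then $L=2/k$, and (2.3) allows $\mu=Ck_{\rm out}/k^2$, where $k_{\rm out}\in[k,N]$ is the largest column sum of $B$. With high probability,
$$\|X\|\le C\sqrt{k_{\rm out}\ln N}/k.\tag{2.7}$$
For a normal substrate such as the ring, every true eigenvalue is thus within $O(\sqrt{\ln N/k})$ of a mean field eigenvalue, by the Bauer–Fike theorem. The much larger errors below are due to non-normality.

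## III. The Principal Eigenvalue and the Mean Field Pseudospectrum

Define the deterministic quantity
$$\lambda_*^{\rm ps}=\max\big\{\operatorname{Re}z:\ \|(z-\Pi\Lambda^{\rm mf})^{-1}\|\ge N\big\},$$
where the resolvent acts on $\mathbf 1^\perp$ and has infinite norm at eigenvalues.

**Theorem 1.** *Let $k=N^{1-o(1)}$ and $k\le N/2$. For every sequence of substrates,*
$$\frac{\lambda_*-\lambda_*^{\rm ps}}{\sigma}\to0\ \text{ in probability},\qquad\text{and}\qquad 0\le\lambda_*^{\rm ps}-\lambda_*^{\rm mf}\le(1+o(1))\,\delta.$$

In the proof, $x\prec y$ means $|x|\le N^{o(1)}y$, with a deterministic factor independent of $z$. Write $R(z)=(z-K)^{-1}$ and $x_0=\max\{\operatorname{Re}z:\|R(z)\|\ge N\}$. Let $\alpha(\cdot)$ denote the largest real part of an eigenvalue. We have to compare $\alpha(T)$, $x_0$ and $\alpha(K)$. By (2.2), all three are at least $-1/(N-1)$, and clearly $x_0>\alpha(K)$.

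### A. Growth of the resolvent

If $z$ has distance $s$ from the spectrum of $K$, then
$$\|R(z)\|\le\frac1s\exp\Big(\frac12+\frac{\|K\|_F^2}{2s^2}\Big)\le\frac2s\,N^{\delta^2/s^2}.\tag{3.1}$$
This is a known form of Carleman's inequality [13], and we recall the proof. In a Schur basis, $z-K=(z-D)(I-Z)$, with $D$ diagonal, $Z$ strictly triangular and $\|Z\|_F\le\|K\|_F/s$. The $n=N-1$ squared singular values of $I-Z$ have product one and sum $n+\|Z\|_F^2$. By the arithmetic–geometric mean inequality, the inverse of the smallest is at most
$$\Big(\frac{n+\|Z\|_F^2}{n-1}\Big)^{n-1}\le e^{1+\|Z\|_F^2}.$$
This proves (3.1), and with it the second assertion of Theorem 1.

All positive powers of $B/k$ are stochastic with entries at most $1/k$. Hence $\|K^m\|\le a^m\sqrt{N/k}$, and
$$\|R(z)\|\le\frac{\sqrt{N/k}}{|z|-a}\qquad(|z|>a).\tag{3.2}$$
Using (3.1) if $\sigma=\delta$ and (3.2) otherwise, we obtain
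$$\|R(z)\|\le N^{1/4}\qquad(\operatorname{Re}z\ge x_0+3\sigma).\tag{3.3}$$
Fix $0<\varepsilon<1$. Since $\|R\|\le N$ on $\operatorname{Re}z\ge x_0$, Hadamard's three-lines theorem gives
$$\|R(z)\|\le N^{1-\varepsilon/4}\qquad(\operatorname{Re}z\ge x_0+\varepsilon\sigma).\tag{3.4}$$

### B. The characteristic polynomial

Although the norm of the noise is only bounded by $N^{-1/2+o(1)}$, it acts on the mean field modes with strength about $1/N$. We always have $\|K\|_F,\|Y\|_F\prec1$. With high probability, also
$$\|Y\|\prec N^{-1/2},\qquad\|KY^2K\|_F\prec N^{-3/2},$$
$$\|KYK\|_F,\ \operatorname{tr}KY,\ \operatorname{tr}K^2Y,\ \operatorname{tr}Y^2\ \prec\ N^{-1}.\tag{3.5}$$

The first bound is (2.7). In the others $Y$ may be replaced by $X$. For fixed vectors $u,v$ and a fixed matrix $W$, (2.3) gives
$$\mathbb E|u^{\mathsf T}Xv|^2\le C\|u\|^2\|v\|^2/k^2,\qquad\mathbb E|\operatorname{tr}WX|^2\le C\|W\|_F^2/k^2.$$
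In the sums $u^{\mathsf T}X^2v=\sum_{i\ne j}u_iX_{ij}\xi_j(v)/k$ and $\operatorname{tr}X^2=\sum_{i\ne j}X_{ij}X_{ji}$, terms belonging to different unordered pairs are orthogonal. Their second moments are thus at most $C\|u\|^2\|v\|^2/k^3$ and $2N^2/k^4$. Summing over the rows $u$ and columns $v$ of $K$ and applying Markov's inequality proves (3.5).

Now fix $\eta>0$ and assume (3.5). We claim that, uniformly for $|z|\ge1/\ln N$ with $\rho:=\|R(z)\|\le N^{1-\eta}$,
$$\frac{\det(z-T)}{\det(z-K)}=\exp\big(-\operatorname{tr}WY+\mathcal E\big),\qquad W=z^{-3}K^3R(z),\tag{3.6}$$
where $\operatorname{tr}WY\prec\rho/N$ and $\mathcal E\prec N^{-1/2}+\rho^2/N^2$.

Write $R=R_0+W$ with $R_0=z^{-1}+z^{-2}K+z^{-3}K^2$. Also write $W=K\tilde RK$ with $\tilde R=z^{-3}KR$. Then $\|R_0\|\prec1$ and $\|\tilde R\|_F\prec\rho$. Sylvester's identity, used as in [8,9], gives
$$\det(I-RY)=\det(I-R_0Y)\det(I-\tilde RV),\qquad V=KY(I-R_0Y)^{-1}K.$$
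We expand both factors by $\ln\det(I-Z)=-\sum_m\operatorname{tr}Z^m/m$, using $|\operatorname{tr}Z^m|\le\|Z\|_F^2\|Z\|^{m-2}$ for $m\ge2$.

For $Z=R_0Y$, the term $m=1$ is $\prec1/N$, since $\operatorname{tr}Y=0$. The term $m=2$ consists of a multiple of $\operatorname{tr}Y^2$ and of terms containing $K$. The latter are $\prec\|K\|_F\|Y\|_F\|Y\|\prec N^{-1/2}$. The terms $m\ge3$ also sum to $\prec N^{-1/2}$.

For the second factor,
$$V-KYK=z^{-1}KY^2K+KYK(z^{-2}+z^{-3}K)YK+KY(R_0Y)^2(I-R_0Y)^{-1}K$$
has Frobenius norm $\prec N^{-3/2}$. So $\operatorname{tr}\tilde RV$ differs from $\operatorname{tr}\tilde RKYK=\operatorname{tr}WY$ by $\prec\rho N^{-3/2}$. Both $\operatorname{tr}WY$ and $\|\tilde RV\|_F$ are $\prec\rho/N$, and (3.6) follows.

### C. Locating the principal eigenvalue

By (3.4) and (3.6), with high probability $\det(z-T)$ has no zero in $\operatorname{Re}z\ge x_0+\varepsilon\sigma$. This is the upper bound on $\alpha(T)$.

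For the lower bound we compare two independent rewirings. If neither had an eigenvalue near the line $\operatorname{Re}z=x_0$ or to its right, their characteristic polynomials would agree more closely than independence permits.

Suppose that $\mathbb P(\alpha(T)\le x_0-\varepsilon\sigma)$ stays bounded away from zero along a subsequence. Then $x_0-\varepsilon\sigma\ge-1/(N-1)$. Let $T'=K+Y'$ be an independent copy of $T$. With probability bounded away from zero, both copies satisfy (3.5) and have $\alpha\le x_0-\varepsilon\sigma$. On this event, with $\mu_l,\mu'_l$ their eigenvalues, define
$$h(z)=\sum_l\ln(1-\mu_l/z)-\sum_l\ln(1-\mu'_l/z),\qquad\operatorname{Re}z\ge x_0-\varepsilon\sigma/2.$$
The principal logarithms are analytic here, $e^h=\det(z-T)/\det(z-T')$, and $h(\infty)=0$.

Each such $z$ has distance at least $\varepsilon\sigma/3$ from the segments $[0,\mu_l]$ and $[0,\mu'_l]$. Taylor's formula gives
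$$|\ln(1-\mu_l/z)+\mu_l/z|\le\frac{9|\mu_l|^2}{2\varepsilon^2\sigma^2}.$$
The linear terms cancel in $h$ because $\operatorname{tr}T=\operatorname{tr}T'$. Since $\sum|\mu_l|^2\le\|T\|_F^2$, and likewise for $T'$, we get $h\prec1$ on the whole half-plane.

On $\operatorname{Re}z\ge x_0+3\sigma$, Eqs. (3.3) and (3.6) give $h\prec N^{-1/2}$, the branch being fixed by continuity and $h(\infty)=0$. The three-lines theorem now yields
$$h(z)\prec N^{-\varepsilon/14}\qquad(\operatorname{Re}z\ge x_0).$$
Put $\eta=\varepsilon/30$. By continuity there is a deterministic $z_1$ with $\operatorname{Re}z_1\ge x_0$ and $\rho=\|R(z_1)\|=N^{1-\eta}$. Applying (3.6) to both copies at $z_1$ gives
$$\operatorname{tr}W(Y-Y')\prec N^{-2\eta}\tag{3.7}$$
with probability bounded away from zero.

On the other hand, $\operatorname{tr}WY=k^{-1}\sum_i\xi_i(We_i)$ is a sum of independent centered variables. The columns of $W$ sum to zero, and
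$$\|W\|_F\ge\rho-\|R_0\|\ge\rho/2,\qquad|W_{ji}|\le\|e_j^{\mathsf T}K\|\,\|\tilde R\|\,\|Ke_i\|\prec\rho/N.$$
By (2.4), the real or the imaginary part of the sum has variance at least $c\rho^2/N^2=cN^{-2\eta}$. By (2.5), the third absolute moments of its terms add up to $\prec N^{-1/2}N^{-3\eta}$. Lyapunov's central limit theorem shows that this part of $\operatorname{tr}W(Y-Y')$ is asymptotically Gaussian, with standard deviation at least $cN^{-\eta}$. Hence (3.7) has probability tending to zero. This contradiction proves Theorem 1. ∎

Applied to $-K$ and $-Y$, the same proof locates the eigenvalue of smallest real part at the left edge of the pseudospectrum.

## IV. Feedforward Chains

In the *chain*, the nodes $1,\dots,k+1$ form a complete core, and each node $i>k+1$ has the sources $i-k,\dots,i-1$. The nontrivial eigenvalues of $P_0=B/k$ are $0$ and $-1/k$, so $\lambda_*^{\rm mf}\to-1$. Feedforward networks with equal inputs are known to be optimal for synchronization and sensitive to structural changes [16]. Let $\psi(\theta)=(1-e^{-\theta})/\theta$, with $\psi(0)=1$.

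**Theorem 2.** *Let $k\ge(\ln N)^{40}$ and $k\ln N/N\to\kappa\in[0,\infty)$. For the rewired chain,*
$$\lambda_*\to-1+(1-q)\,\psi(\kappa)\quad\text{in probability}.$$

For $\kappa=0$ the true relaxation rate is thus $q$, while the predicted rate is one. We have $a\to1-q$. By passing to subsequences, we may treat two ranges of $k$ separately.

### A. Large degrees

Let $k\ge N/(\ln N)^3$. By Theorem 1 it suffices to find the limit of $x_0$. For fixed $\theta>0$ put
$$f_i=e^{\theta i/k},\qquad\psi_k=\frac1k\sum_{j=1}^ke^{-\theta j/k}\to\psi(\theta).$$
The vector $(P_0-\psi_k)f$ vanishes outside the core and has norm $O(\sqrt k)$, whereas $\|\Pi f\|\ge c\sqrt k\,e^{\theta N/k}$. Thus $\|R(a\psi_k)\|\ge ce^{\theta N/k}$, which exceeds $N$ if $\theta>\kappa$. This shows $\liminf x_0\ge(1-q)\psi(\kappa)$.

For $\kappa=0$, the opposite bound follows from (3.2). Otherwise take $0<\theta<\kappa$. Subtracting $1/k$ from all entries in the core columns does not change the action of $P_0$ modulo constants. It produces a matrix
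$$\begin{pmatrix}-I/k&0\\ P_2&P_1\end{pmatrix},\qquad\|P_2\|\prec1.\tag{4.1}$$
Conjugated by the diagonal matrix with entries $f_i$, the block $P_1$ has norm at most $\psi_k\le\psi(\theta)$. For $|z|\ge a\psi(\theta)+\varepsilon$ we therefore have $\|R(z)\|\prec e^{\theta N/k}=N^{\theta/\kappa+o(1)}$, which is less than $N$. Letting $\theta\uparrow\kappa$ and $\varepsilon\downarrow0$ completes this case.

If all nodes outside the core instead have the sources $1,\dots,k$, the mean field spectrum is unchanged. But then $P_1=0$ in (4.1), and $\lambda_*\to-1$. In this range of $k$, no formula based on the mean field eigenvalues alone can be correct for both substrates.

### B. Small degrees

Let $(\ln N)^{40}\le k\le N/(\ln N)^3$, and put
$$t=(\ln N)^2,\qquad\beta=k^{-1/2}\ln N,\qquad b=a+2/t.$$
Note that $t^4\sqrt\beta\to0$ and $k_{\rm out}\le2k$.

*Upper bound.* By induction, the column sums of $P_0^m$ are at most one outside the core and at most $m+1$ in it. Hence $\|K^m\|\le a^m\sqrt{m+1}\le t(a+1/t)^m$. Expanding powers shows that, whenever $\|Z\|=O(\beta)$,
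$$\|(K+Z)^m\|\le tb^m,\qquad\|(K+Z)^m-K^m\|\le Ct^2\beta\,mb^m.\tag{4.2}$$
With (2.7), this gives $\lambda_*\le-1+b$ with high probability.

*Regular matrices.* For the lower bound we show that moving a single link changes $\operatorname{tr}e^{tA/k}$ by a large amount. Let $\bar P=\mathbb EA/k$. Call a stochastic matrix $P$ with entries at most $1/k$ *regular* if its column sums are at most $C$ and
$$\|P-\bar P\|\le C\beta,\qquad\max_{j,i}|(P^2-\bar P^2)_{ji}|\le C\beta/k.$$
The matrix $P=A/k$ is regular with high probability. The column sums are controlled by Chernoff's bound and the norm by (2.7). For the last condition, write $P^2-\bar P^2=X\bar P+PX$. Entries of $X\bar P$ are controlled by (2.5). Given row $j$, the entry $(PX)_{ji}$ is a sum of $k$ independent centered terms bounded by $k^{-2}$, so Hoeffding's inequality applies.

For regular $P$, the rows and columns of $P^2$ and $\bar P^2$ have bounded sums and Euclidean norm $O(k^{-1/2})$. Those of the difference have norm $O(\sqrt{\beta/k})$. For $y=e_j-e_{j'}$ and $m\ge4$,
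$$y^{\mathsf T}P^me_i=(y^{\mathsf T}P^2)(\Pi P)^{m-4}(\Pi P^2e_i),$$
and likewise for $\bar P$. So (4.2) gives
$$|y^{\mathsf T}(P^m-\bar P^m)e_i|\le Ct^2mb^m\sqrt\beta/k.$$
For $m\le3$ this difference is $O(1/k)$. Summing the exponential series,
$$|y^{\mathsf T}(e^{tP}-e^{t\bar P})e_i|\le\frac{Ct^3(\sqrt\beta\,e^{at}+1)}k=o\Big(\frac{e^{at}}{tk}\Big).\tag{4.3}$$

*Moving one link.* Let $\pi$ be the law of a sum of a Poisson$(at)$ number of independent uniform elements of $\{1,\dots,k\}$. Its mean is at most $tk$, and $\pi(0)\to0$. By Markov's inequality, some $m_*\in[1,4tk]$ has $\pi(m_*)\ge1/(8tk)$.

For $N/3\le i\le2N/3$, take $j=i+m_*$ and $j'=i-k-1$. Neither is an original source of $i$, and
$$y^{\mathsf T}e^{t\bar P}e_i=e^{-tw/k}\,y^{\mathsf T}e^{taP_0}e_i=e^{-tw/k}e^{at}\pi(m_*).$$
Moving a source of $i$ from $j'$ to $j$ means following the segment $P_s=P+se_iy^{\mathsf T}/k$, $0\le s\le1$. If the segment is regular, (4.3) yields
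$$\frac{d}{ds}\operatorname{tr}e^{tP_s}=\frac tk\,y^{\mathsf T}e^{tP_s}e_i\ge\frac{e^{at}}{10k^2}.\tag{4.4}$$

*Lower bound.* Every network with $\lambda_*\le-1+a-\varepsilon$ satisfies
$$|\operatorname{tr}e^{tA/k}-e^t|\le Ne^{(a-\varepsilon)t}=o(e^{at}/k^2).\tag{4.5}$$
We exclude this by Erdős's antichain argument [17]. Call a row $i$ in the middle third *active* if exactly one of $j,j'$ is among its sources. This has probability $2\mathbb E[U(N'-U)]/(N'(N'-1))\ge ck/N$, independently over rows. For fixed $L$, there are thus at least $L$ active rows with high probability.

Condition on everything except the choice between $j$ and $j'$ in the first $L$ active rows. By symmetry, the $2^L$ outcomes are equally likely. If one is regular, their whole convex hull is regular with a doubled constant, because only $2L$ entries change. By (4.4), the outcomes satisfying (4.5) then form an antichain in $\{0,1\}^L$. By Sperner's theorem their conditional probability is at most $2^{-L}\binom L{\lfloor L/2\rfloor}$. Letting $N\to\infty$ and then $L\to\infty$ proves Theorem 2. ∎

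## V. Networks with the Largest Possible Error

**Theorem 3.** *Let $k\le N/2$ and $k\ln N/N\to\infty$. There are substrates whose nontrivial mean field eigenvalues all equal $-1+O(1/k)$, and for which*
$$\frac{\lambda_*-\lambda_*^{\rm mf}}{\delta}\to1\quad\text{in probability}.$$

At these degrees the chain of Section IV is too short. We build a feedforward structure among activity patterns instead of nodes, a mechanism familiar from neural modeling [18]. The difficulty is to make a matrix of zeros and ones spend almost all of the Frobenius norm in (2.2) on amplification, at the optimal rate allowed by (3.1).

Fix a small $\varepsilon>0$. We construct, for large $N$, a substrate with nontrivial eigenvalues in $\{0,-1\}$ and
$$x_0\ge(1-O(\varepsilon))\,\delta.\tag{5.1}$$
Theorem 3 then follows from Theorem 1 by letting $\varepsilon\to0$ slowly. By passing to subsequences, we may assume that $N/k\to\tau\in[2,\infty]$. Constants in $O(\varepsilon)$ are absolute, while all others may depend on $\varepsilon$ and $\tau$.

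### A. Blocks with a flat spectrum

We first need a symmetric, stochastic, rational $p\times p$ matrix $Q$ with entries at most $N/(kp)$. It must have linearly independent rational eigenvectors $\phi_1,\dots,\phi_{r_1}\perp\mathbf1$ with eigenvalues at least $\nu>0$, where
$$r_1\nu^2\ge(1-\varepsilon)(N/k-1).\tag{5.2}$$
If $\tau=\infty$, take $p=\lfloor N/k\rfloor$, $Q=I$, $\nu=1$, and $\phi_j=e_{j+1}$ modulo constants.

For $\tau<\infty$ we construct a $Q$ that does not depend on $N$. Choose a large odd prime $\ell$ and representatives $v_1,\dots,v_{\ell+1}$ of the directions in $\mathbb F_\ell^2$. Let $S$ consist of the nonzero multiples of $v_1,\dots,v_j$. Take $j<\ell$ even, such that $\ell^2/|S|$ is below $\tau$ and close to it.

Put $\zeta=e^{2\pi\mathrm i/\ell}$. Say that an antisymmetric function $f:\Omega^2\to\mathbb F_\ell$ has *type* $(\mu,m)$ if, for every $c\in\mathbb F_\ell\setminus\{0\}$, the matrix $(\zeta^{cf(x,x')}/|\Omega|)$ has the eigenvalue $\mu$ with multiplicity at least $m$. We use two families, modeled on Steiner frames [19] and on quadratic phases [20].

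*Positive type.* For a prime $b$, let $\Omega$ consist of pairs $(s,\omega)$, where $s\in\mathbb F_b^2$ and $\omega$ assigns an element of $\mathbb F_\ell$ to each direction of $\mathbb F_b^2$. Set $f=\omega_h-\omega'_h$ if $s-s'$ is nonzero and has direction $h$. Set $f=0$ if $s=s'$. For each affine line $\mathcal L$ of direction $h$, the function $1_{\mathcal L}(s)\zeta^{c\omega_h}$ is an eigenvector, since averaging over $\omega'$ removes all terms except those with distinct $s,s'\in\mathcal L$. The type is $\big((b-1)/b^2,\ b^2+b\big)$.

*Negative type.* For a power $b$ of $\ell$, let $\Omega=\mathbb F_b\times\mathbb F_{b^2}$. Write $\bar x=x^b$, and let $\operatorname{Tr}:\mathbb F_b\to\mathbb F_\ell$ be the trace. Set
$$f\big((s,x),(s',x')\big)=\operatorname{Tr}\frac{(x-x')(\bar x-\bar x')}{s-s'}$$
for $s\ne s'$, and $f=0$ otherwise. Put $\chi=\zeta^{c\operatorname{Tr}}$. For $u\in\mathbb F_{b^2}\setminus\{0\}$, consider the function $\chi(u\bar x+\bar ux-su\bar u)$. In applying the matrix to it, each $s'\ne s$ contributes, after completing the square, the factor
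$$b^{-3}\sum_y\chi\Big(\frac{y\bar y}{s-s'}\Big)=b^{-3}\big(1-(b+1)\big)=-b^{-2}.$$
The term $s'=s$ contributes zero. The type is $\big(-(b-1)/b^2,\ b^2-1\big)$.

In both families, $m\mu^2\to1$ as $b\to\infty$. Take $f_1,\dots,f_j$ of positive type with eigenvalue $\mu_+$, and $f_{j+1},\dots,f_{\ell+1}$ of negative type with eigenvalue $\mu_-$. Ratios of consecutive primes tend to one, so with $\ell$ fixed we can let both sizes grow such that
$$\mu_+/|\mu_-|\to(\ell-j)/j.$$
On the product $\Omega$ of the underlying sets, put $f=\sum_if_iv_i$. On $\Omega\times\mathbb F_\ell^2$, define
$$Q\big((x,g),(x',g')\big)=\frac{1[g'-g-f(x,x')\in S]}{|S|\,|\Omega|}.$$
This matrix is symmetric and stochastic, with $p=\ell^2|\Omega|$ and entries below $\tau/p$.

Decompose $Q$ by the characters of $\mathbb F_\ell^2$. A nontrivial character is trivial on exactly one direction $v_i$. Its sum $\hat S$ over $S$ equals $\ell-j$ if $i\le j$, and $-j$ otherwise. Writing $(\mu_h,m_h)$ for the type of $f_h$, the character contributes the eigenvalue
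$$\frac{\hat S}{|S|}\prod_{h\ne i}\mu_h\qquad\text{with multiplicity at least }\prod_{h\ne i}m_h.$$
These eigenvalues are positive because $\ell+1-j$ is even, and their ratios tend to one. By Parseval's identity, the sum of their squares with these multiplicities tends to $\ell^2/|S|-1$. They are rational, so their eigenspaces have rational bases. Sufficiently large fixed parameters therefore give (5.2).

### B. A layered amplifier

Next we build an unweighted layered graph that acts on most vectors like a chain with exponentially decaying weights.

Choose $\vartheta<1$ close to one, and then $L$ large, such that
$$2\ln(1/\vartheta)\sum_{j=1}^L\vartheta^{2j}>1-\varepsilon.\tag{5.3}$$
Choose large primes $\ell_1,\dots,\ell_L$, nearly proportional to $\vartheta^{-1},\dots,\vartheta^{-L}$. To each two-element set $e\subset\mathbb Z_{2L+1}$ with circular distance $j$, attach $\ell_e=\ell_j$ and the symmetric incidence matrix $G_e$ of the projective plane of order $\ell_e$. This matrix has size $\ell_e^2+\ell_e+1$ and row sums $\ell_e+1$, and it satisfies $G_e^2=\ell_eI+J$.

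The graph $H$ has layers $s=1,\dots,M$, where $M\equiv1\pmod{2L+1}$. Each layer is a copy of the product of all these planes and has $D$ vertices. For $1\le s-s'\le L$, the links from layer $s'$ to layer $s$ are given by a tensor product $H_{ss'}$. Its factor at $e$ is $G_e$ if $e$ contains exactly one of the residues of $s,s'$, and $I$ otherwise. There are no other links.

Let $\mathcal C\subset\mathbb R^D$ be the tensor product of the zero-sum subspaces, and let $r_2=\dim\mathcal C$. On $\mathcal C$, the maps $U_s=\bigotimes_{e\ni s}G_e/\sqrt{\ell_e}$, with identities in the other factors, are commuting orthogonal involutions. Moreover,
$$H_{ss'}=g_{s-s'}U_sU_{s'}\ \text{ on }\mathcal C,\qquad g_j=(\ell_1\cdots\ell_L)^2/\ell_j.\tag{5.4}$$
Let $\gamma=\sum_jg_j\vartheta^j$, and let $m_0$ be the number of links entering a layer $s>L$. As the primes grow,
$$\frac{r_2}{D}\to1,\qquad\frac{m_0}{D\sum_jg_j^2}\to1,\qquad\frac{\gamma^2}{\sum_jg_j^2}\to\sum_{j=1}^L\vartheta^{2j}.$$
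By (5.3), we can fix the primes so that
$$2r_2\gamma^2\ln(1/\vartheta)\ge(1-\varepsilon)\,m_0.\tag{5.5}$$
From now on only $M$ grows.

Let $G$ be the $M\times M$ matrix with entries $g_{s-s'}$ for $1\le s-s'\le L$ and zeros elsewhere. Then $[(I-G/\gamma)^{-1}]_{s1}=\vartheta^{-(s-1)}u_{s-1}$, where $u$ is the renewal sequence of the probability distribution $g_j\vartheta^j/\gamma$. Its first $L$ terms are positive, and every later term is an average of the preceding $L$. Hence
$$[(I-G/\gamma)^{-1}]_{M1}\ge c\,\vartheta^{-M}.\tag{5.6}$$

### C. Connecting the channels in series

Attach the block $Q$ to every link of $H$, and let the blocks act on $\mathbb R^p$ modulo constants. Take a rational basis $c_1,\dots,c_{r_2}$ of $\mathcal C$. List the vectors $c_i\otimes\phi_j$ lexicographically as $y_1,\dots,y_r$, where $r=r_1r_2$, and let $\mathcal V$ be their span. These are $r$ parallel amplifying channels.

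To multiply their gains, add a link from every vertex $u'$ of layer $M$ to every vertex $u$ of layer $1$. These links carry the following blocks $Q_{uu'}$, where $\eta>0$ is a small rational constant.

*Case $\tau<\infty$.* Let $Z$ map $y_n$ to $\eta y_{n+1}$ for $n<r$. Let it vanish on $y_r$ and on the orthogonal complement of $\mathcal V$ in $\mathbb R^D\otimes\mathbb R^p$. Choose $\eta$ so that its entries have modulus at most $1/p$, and put $Q_{uu'}=J/p+Z_{uu'}$.

*Case $\tau=\infty$.* Let the $D\times D$ matrix $Z$ map $c_i$ to $\eta c_{i+1}$ for $i<r_2$, and vanish on $c_{r_2}$ and $\mathcal C^\perp$. Choose $\eta$ so that $|Z_{uu'}|\le1$. Define $(\Sigma f)(j)=f(\max\{j-1,1\})$ and $E=e_2(e_p-e_1)^{\mathsf T}$. Put
$$Q_{uu'}=\tfrac12S_{uu'}+\tfrac1{2p}(J+Z_{uu'}E),$$
where $S_{uu'}=\Sigma$ if $u,u'$ have the same position in their layers, and $S_{uu'}=J/p$ otherwise. Modulo constants, this feedback is $\frac12I\otimes\Sigma+\frac1{2p}Z\otimes E$.

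In both cases the blocks are stochastic, with entries at most $N/(kp)$. The feedback sends $y_n$ to a positive multiple of $y_{n+1}$ and annihilates $y_r$. The product of these multiples is at least $c^r$. In the second case this holds because the factor $\eta/(2p)$ occurs only $r_2-1$ times, while all other factors equal $1/2$.

Let $\mathcal H$ be the block matrix formed by all links, with each block acting modulo constants. It respects the splitting of each layer into $\mathcal V$ and $\mathcal V^\perp$. On the $\mathcal V^\perp$ part it is strictly block triangular. For $\tau<\infty$, order by layer. For $\tau=\infty$, order by the index of $\phi_j$ and then by layer.

On the $\mathcal V$ part, conjugate layer $s$ by $U_sU_1$. This leaves the feedback unchanged, since $U_M=U_1$. By (5.4), channel $n$ then carries the matrix $\nu_nG$ with $\nu_n\ge\nu$, and its end feeds the start of channel $n+1$. This part is strictly triangular and nonnegative.

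Thus $\mathcal H$ is nilpotent. The corner entry of its resolvent is the product of the channel gains and the feedback factors. Since the basis $(y_n)$ has condition number $O(\sqrt p)$, Eq. (5.6) gives
$$\big\|(I-\mathcal H/(\nu\gamma))^{-1}\big\|\ge p^{-1/2}\big(c\,\vartheta^{-M}\big)^{r}.\tag{5.7}$$

### D. Packing the amplifier densely

We use a theorem of Edwards [21]. For fixed $\Delta$ and $\varepsilon>0$, every simple graph with maximum degree at most $\Delta$ and a sufficiently large number $m$ of edges has a proper vertex coloring with at most $(1+\varepsilon)\sqrt{2m}$ colors in which each pair of colors appears on at most one edge.

Apply this to the layers $s\le M/2$ of $H$, ignoring directions. The reflection $s\mapsto M+1-s$, together with the induced permutation of tensor factors, maps $H$ to itself and reverses every link. Use it to color the second half. Then give a new private color to each vertex in layers $1$ and $M$, and in the layers within $L+1$ of $M/2$. This adds $O(1)$ colors, and every link not contained in one half now joins two privately colored vertices.

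Each *ordered* pair of colors therefore occurs on at most one link, including the feedback links. Given a large number $v$ of available colors, we can achieve this with
$$M\ge(1-O(\varepsilon))\,v^2/m_0.\tag{5.8}$$
Each color is used at most $2v$ times, since no vertex is isolated.

Define a Markov matrix $\mathcal P$ on the $n=vp^{2v}$ states $(h,\omega)$, where $h$ is a color and $\omega\in\{1,\dots,p\}^{2v}$. Assign to each vertex $u$ of color $h$ its own coordinate $\omega_u$. From $(h,\omega)$, choose $h'$ uniformly. If there is a link from a vertex $u'$ of color $h'$ to a vertex $u$ of color $h$, draw $\omega'_{u'}$ from row $\omega_u$ of the block on that link. Draw all other coordinates independently and uniformly. Then
$$\mathcal P_{xy}\le\frac{N}{kn},\tag{5.9}$$
and the entries have a common denominator $O(n)$.

Let $\mathcal U_0$ be the space of functions of the color alone. Let $\mathcal U_1$ be spanned by the functions $1[h=\text{color of }u]\,\phi(\omega_u)$ with $\phi\perp\mathbf1$. Every row of $\mathcal P$ lies in $\mathcal U_0\oplus\mathcal U_1$, so $\mathcal P$ annihilates the orthogonal complement of this space. It maps $\mathcal U_0$ to constants and preserves $\mathcal U_0\oplus\mathcal U_1$. On $(\mathcal U_0\oplus\mathcal U_1)/\mathcal U_0$ it acts as $\mathcal H/v$.

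Hence $\mathcal P$ is nilpotent modulo constants. Put $z_0=\nu\gamma/v$. Combining (5.2), (5.5), (5.7) and (5.8), its resolvent modulo constants satisfies, for large $v$,
$$\ln\|(z_0-\mathcal P)^{-1}\|\ge(1-O(\varepsilon))\,\frac{N/k-1}{2z_0^2}-\ln p.\tag{5.10}$$
Choose the smallest $v$ for which the first term on the right is at least $(1+\varepsilon)\ln N$. Then $v$ is of order $\sqrt{k\ln N/N}$, which tends to infinity, and
$$az_0\ge(1-O(\varepsilon))\,\delta.$$
Also $p\le\ln N$ and $\ln n=O(\sqrt{\ln N}\ln\ln N)$, so $n=N^{o(1)}$.

### E. The substrate

Split the $N$ nodes into ordered groups $V_x$, one for each state, with sizes as equal as possible. Let $k'$ be the largest multiple of the common denominator of $\mathcal P$ not exceeding $(1-\varepsilon)k$. Choose nonnegative integers $t_y$, as equal as possible, with sum $k-k'$, and put
$$b_{xy}=k'\mathcal P_{xy}+t_y.$$
These integers have row sums $k$. By (5.9) and $k\le N/2$, they are at most $(1-\varepsilon/2)N/n+O(1)<|V_y|$. For every $y$, give each node of $V_x$ as sources the first $b_{xy}$ nodes of $V_y$ other than itself. This defines a substrate $B$.

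Vectors that are constant on groups form an invariant subspace. On it, $B$ acts modulo constants as the nilpotent map $k'\mathcal P$. On the quotient by this subspace, only the correction that avoids self-loops remains. That correction is
$$F=\sum_x\sum_ie_i(e_{i_x}-e_i)^{\mathsf T},$$
where $i$ runs over the first $b_{xx}$ nodes of $V_x$ and $i_x$ is the next node. Since $F^2=-F$, all nontrivial eigenvalues of $B$ lie in $\{0,-1\}$.

Finally, the group sizes differ by a factor of at most two. So (5.10) gives
$$\|R(az_0k'/k)\|\ge N^{1+\varepsilon-o(1)}>N.$$
As $k'/k\to1-\varepsilon$, this proves (5.1) and Theorem 3. ∎

## VI. Summary and Discussion

We have determined how accurately mean field rewiring predicts the relaxation rate when the ring is replaced by an arbitrary directed network of constant in-degree. Let $q\in(0,1)$ be fixed and $(\ln N)^{40}\le k\le N/2$. By Theorems 1 and 2, $\lambda_*-\lambda_*^{\rm mf}$ tends to zero in probability for every sequence of substrates exactly when $k\ln N/N\to\infty$. By Theorems 1 and 3, the worst-case error in that range is $(1+o(1))\delta$. Even at fixed edge density it decays only like $(\ln N)^{-1/2}$.

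This does not conflict with the accuracy observed in [2,3], where the substrate is symmetric. It shows that this accuracy does not carry over to general directed architectures. For $k=N^{1-o(1)}$ the averaged network still determines the rate, through its pseudospectrum at level $1/N$. The error of the eigenvalue prediction then has a definite sign: up to $o(\sigma)$, the true network relaxes no faster than predicted.

Several questions remain open. We have not treated $q$ tending to zero or one, or degrees above $N/2$. The exponent 40 in Theorem 2 is not optimized. For degrees such as $N^{1/2}$ we have computed the rate only for the chain, and a formula for general substrates would have to account for the different noise strengths on existing links and on shortcuts.
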